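\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\intercal}
\newcommand{\Fc}{F^{\mathrm{cal}}}
\newcommand{\Flb}{F_{l.b.}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\title{The Exponential First-Order Complexity of\\ High-Dimensional Heteroscedastic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
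Many objectives in data science lack a globally Lipschitz continuous gradient. Varner and Patel showed that, without this property, standard methods diverge or need exponentially many evaluations on functions constructed for the purpose. We show that the likelihood of a textbook model, Gaussian linear regression with a log-linear variance, forces an exponential cost on every first-order method, deterministic or randomized. For normalized data of unrestricted dimension and a fixed bound $\Delta$ on the initial optimality gap, the worst-case number of evaluations needed to find an $\eps$-stationary point is $e^{\Delta/(2\eps)}$, up to factors polynomial in $1/\eps$. An exponential lower bound persists for data sampled from the model with standard Gaussian covariates, when the dimension is exponential in $1/\eps$ and a small group of very precise observations barely outnumbers the coefficients. If the variance of the remaining observations is also estimated, a method can avoid this cost only by returning a point with optimality gap at least $2\log(1/\eps)-O(1)$, and this threshold is sharp. In contrast, $O(\eps^{-4})$ evaluations suffice on the whole normalized class when full Hessians are available.
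\end{abstract}

\section{Introduction}\label{sec:intro}
If an objective has an $L$-Lipschitz gradient and an initial optimality gap of $\Delta$, then gradient descent finds a point with gradient norm at most $\eps$ in $O(L\Delta\eps^{-2})$ evaluations. This bound is independent of the dimension, and it is optimal \cite{carmon}. Varner and Patel \cite[\S 2]{vp} observed that common statistical objectives have no such $L$, and argued that local Lipschitz continuity of the gradient is the appropriate assumption. Under that assumption, and building on \cite{pb}, they showed that a long list of methods can either send the optimality gap to infinity \cite[\S 3]{vp} or use exponentially many objective evaluations between accepted iterates \cite[\S 4]{vp}. They called for methods that avoid both failures, and they proposed candidates in \cite{vp2,vp3}.

Their analysis leaves two questions. First, each counterexample in \cite{vp} targets one method, so another method might do well on all of them. Second, the counterexamples are not the statistical objectives that motivate them. Nearly all are assembled piece by piece around the iterates that the method will visit. Does an actual likelihood, with data on an ordinary scale, cause an explosion in evaluations for \emph{every} method that uses objective and gradient information?

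We answer this question for Gaussian linear regression with a log-linear variance \cite{harvey,aitkin}. The same loss is used to train neural networks that predict their own uncertainty \cite{nix}, where difficulties with gradient methods have been reported empirically \cite{seitzer}. Let $T(\eps,\Delta)$ be the number of evaluations that the best randomized first-order method needs to find an $\eps$-stationary point, in the worst case over normalized data sets of all sizes with initial gap at most $\Delta$ (see Section~\ref{sec:problem}). For fixed $\Delta>0$ and all small $\eps$, we prove
\begin{equation}\label{eq:main}
c\,\eps^{3}\,e^{\Delta/(2\eps)}\;\le\;T(\eps,\Delta)\;\le\;C\,\eps^{-6}\,e^{\Delta/(2\eps)},
\end{equation}
where $c,C>0$ depend only on $\Delta$. The upper bound is attained without objective evaluations.

\begin{table}[ht]
\centering
\caption{Evaluations needed to find an $\eps$-stationary point, for fixed $\Delta$ and small $\eps$. The rows marked ``sampled'' refer to the Gaussian data of Section~\ref{sec:prelim} with $s=1$, whose dimension grows with $1/\eps$ and whose initial gap is at most $\Delta+1/4$ with high probability. A dagger means that the returned point must have objective value below $2\log(1/\eps)-\Delta-3$.}
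\label{tab:results}
\smallskip
\footnotesize
\begin{tabular}{@{}llll@{}}\toprule
\textbf{Problem} & \textbf{Information} & \textbf{Evaluations} & \textbf{Details}\\\midrule
Worst-case normalized data & Objective, gradient & $\Omega(\eps^{3}e^{\Delta/(2\eps)})$ & Theorem~\ref{thm:worst}\\
Worst-case normalized data & Gradient & $O(\eps^{-6}e^{\Delta/(2\eps)})$ & Theorem~\ref{thm:upper}\\
Worst-case normalized data & Gradient, Hessian & $O(\eps^{-4})$ & Proposition~\ref{prop:newton}\\
Sampled, one unknown variance & Objective, gradient & $\Omega(\eps^{3}e^{\Delta/(4\eps)})$ & Theorem~\ref{thm:sampled}\\
Sampled, two unknown variances$^\dagger$ & Objective, gradient & $\Omega(\eps^{3}e^{\Delta/(4\eps)})$ & Theorem~\ref{thm:sampled}\\
Sampled, profile likelihood$^\dagger$ & Objective, gradient & $\Omega(\eps^{3}e^{\Delta/(100\eps^2)})$ & Proposition~\ref{prop:profile}\\\bottomrule
\end{tabular}
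\end{table}

The explosion also occurs for data drawn from the model itself, with independent standard Gaussian covariates and two noise levels (see Table~\ref{tab:results}). In these data sets, a fraction of about $2\eps$ of the observations has exponentially small noise, and their number slightly exceeds the number $d$ of coefficients. With one excess observation, order $d$ evaluations are needed already at an accuracy of order $1/\log d$. Order $d$ evaluations also suffice to reconstruct the entire gradient function. When both variances are unknown, we obtain a counterpart of the two failures in \cite{vp} for all first-order methods: a method either makes exponentially many evaluations, or its optimality gap tends to infinity as $\eps\to0$ along this family of problems.

Several earlier results are related. Exponential lower bounds are known for gradient descent on constructed functions, under quadratic growth of the curvature \cite{li} and for escaping saddle points \cite{du}. Rescaling the functions of \cite{carmon} gives arbitrarily large lower bounds for all methods, but those functions are not likelihoods, and the rescaling simply inflates $L$. For least squares, Braverman et al.~\cite{bhsw} used Wishart matrices to prove that nearly $d$ gradient evaluations are needed, and bounds that are sharp in the condition number appear in \cite{dem,shamir}. These bounds cannot be exponential in $1/\eps$, because normalized least squares problems need only $O(1/\eps)$ evaluations. We use the conditioning idea of \cite{bhsw}. Our main new ingredient is that estimating a variance turns a low-accuracy stationarity requirement into a high-accuracy least squares problem (Lemma~\ref{lem:landscape}).

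On the positive side, Zhang and Hong \cite[Theorem 3]{zh} bound the complexity of a gradient method by means of the Lipschitz constant on a ball of radius about $4\Delta/\eps$. For our class, this gives about $e^{4\Delta/\eps}$ evaluations. The bounds in \eqref{eq:main} identify the correct exponent, and show that the curvature at a distance of order $\Delta/\eps$ does govern the cost. We know of no earlier lower bound that is superpolynomial in $1/\eps$, applies to all first-order methods, and concerns stationary points of a standard smooth likelihood with normalized data.

\section{The Optimization Problem for Heteroscedastic Regression}\label{sec:problem}
We write $\dot F$ and $\ddot F$ for the gradient and Hessian of $F$, and use subscripts for their blocks. Unmarked norms are Euclidean or spectral. Throughout, $\Delta>0$ is fixed. Implied constants, and the threshold implied by ``small $\eps$,'' depend only on $\Delta$.

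\subsection{Heteroscedastic Regression}
Given observations $(x_i,z_i,y_i)\in\R^d\times\R^m\times\R$ for $i=1,\ldots,N$, the model takes the $y_i$ to be independent and Gaussian, with mean $x_i^\tr\beta$ and variance $\exp(-z_i^\tr\gamma)$. Let $\theta=(\beta,\gamma)$. Up to an additive constant, $2/N$ times the negative log-likelihood is
\begin{equation}\label{eq:objective}
F(\theta)=\frac1N\sum_{i=1}^N\Big[e^{z_i^\tr\gamma}(y_i-x_i^\tr\beta)^2-z_i^\tr\gamma\Big].
\end{equation}
This function is real analytic, so its gradient is locally Lipschitz continuous. To exclude problems that are hard only because of their scale, we impose two conditions.

\begin{property}\label{p:data}
The data satisfy $\max_i\norm{z_i}\le1$, $\;\frac1N\sum_i x_ix_i^\tr\preceq2I$, and $\frac1N\sum_iy_i^2\le2$.
\end{property}

\begin{property}\label{p:gap}
The initial optimality gap satisfies $F(0)-\inf F\le\Delta$.
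\end{property}

Let $\mathcal H(\Delta)$ be the set of objectives \eqref{eq:objective}, for all $N$, $d$ and $m$, that have both properties. Property~\ref{p:data} gives $F(0)\le2$, and it bounds $\dot F$ and $\ddot F$ on the unit ball by an absolute constant.

\subsection{Notions of Complexity}
\begin{definition}
A point $\theta$ is \emph{$\eps$-stationary} if $\norm{\dot F(\theta)}\le\eps$. A \emph{first-order method with $K$ evaluations} obtains the exact pair $(F(\theta),\dot F(\theta))$ at no more than $K$ points, and then returns a point. Each of these points may be any measurable function of the previous answers and an independent random seed. The method may know $\eps$, $\Delta$, the dimensions, and all of the $z_i$.
\end{definition}

\begin{definition}
$T(\eps,\Delta)$ is the least $K$ for which some first-order method with $K$ evaluations returns an $\eps$-stationary point with probability at least $1/2$ on every $F\in\mathcal H(\Delta)$.
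\end{definition}

The first definition covers constant and diminishing step sizes, Barzilai--Borwein steps, acceleration, Adagrad-type scalings, line searches and quasi-Newton methods. It does not cover procedures that read the design matrix directly or evaluate full Hessians.

\subsection{Two Groups of Observations}\label{sec:two}
Our lower bounds use two groups of observations, each with its own variance. Let group $j$ have design matrix $X_j$ and response vector $Y_j$, and let the groups contain fractions $p$ and $q=1-p$ of the data. Take $z_i$ to be the $j$th coordinate vector of $\R^2$ for observations in group $j$. With $R_j(\beta)=\norm{Y_j-X_j\beta}^2/N$, the objective is
\begin{equation}\label{eq:two}
F(\beta,\gamma_1,\gamma_2)=e^{\gamma_1}R_1(\beta)+e^{\gamma_2}R_2(\beta)-p\gamma_1-q\gamma_2,
\end{equation}
and its gradient has the blocks
\begin{equation}\label{eq:grad}
\dot F_\beta=e^{\gamma_1}\dot R_1+e^{\gamma_2}\dot R_2,\qquad
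\dot F_{\gamma_1}=e^{\gamma_1}R_1-p,\qquad
\dot F_{\gamma_2}=e^{\gamma_2}R_2-q.
\end{equation}
If the second group is known to have unit variance, we obtain the \emph{calibrated} objective $\Fc(\beta,\gamma_1)=F(\beta,\gamma_1,0)$. It is also of the form \eqref{eq:objective}, with $m=1$ and $z_i\in\{0,1\}$.

Let $b_j$ be a minimizer of $R_j$, let $r_j=R_j(b_j)$, and suppose $r_1,r_2>0$. Minimizing \eqref{eq:two} over $\gamma$ gives the \emph{profile} objective $G$ and a lower bound:
\begin{equation}\label{eq:profile}
F(\beta,\gamma)\ \ge\ G(\beta):=1+p\log\frac{R_1(\beta)}p+q\log\frac{R_2(\beta)}q\ \ge\ \Flb:=1+p\log\frac{r_1}p+q\log\frac{r_2}q.
\end{equation}
Finally, define
\[
S=\frac{X_2^\tr X_2}{Nr_2},\qquad \norm v_S^2=v^\tr Sv,\qquad \delta=\norm{b_1-b_2}_S,
\]
so that $R_2(\beta)=r_2(1+\norm{\beta-b_2}_S^2)$.

At an $\eps$-stationary point, \eqref{eq:grad} gives $e^{\gamma_1}R_1\ge p-\eps$. Thus the weight of the first group grows as its residual shrinks, and its pull on $\beta$ persists until the residual is nearly minimal. The next lemma shows that the second group cannot balance this pull when $\delta$ is small.

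\begin{lemma}\label{lem:landscape}
Suppose $r_1>0$, $r_2\in[1/3,1]$, $S\succeq I/4$ and $\delta\le1/3$. Let $\theta=(\beta,\gamma_1,\gamma_2)$ satisfy
\begin{equation}\label{eq:pull}
\norm{\dot F_\beta(\theta)}\le\eps\quad\text{and}\quad 3e^{\gamma_1}R_1(\beta)\ge(\delta+3\eps)^2.
\end{equation}
\begin{enumerate}
\item If $\gamma_2=0$, then $R_1(\beta)\le4r_1$.
\item If $e^{\gamma_2}R_2(\beta)\in[2/3,1]$, then $R_1(\beta)\le4r_1$ or $F(\theta)\ge\Flb+2q\log\frac1{6\eps}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u=\beta-b_1$, $a=\norm{\beta-b_2}_S$, $\tau=e^{\gamma_1}R_1(\beta)$ and $w=e^{\gamma_2}r_2$. Since $R_1$ and $R_2$ are quadratic,
\[
u^\tr\dot R_1(\beta)=2(R_1(\beta)-r_1),\qquad
u^\tr\dot R_2(\beta)=2r_2\,u^\tr S(\beta-b_2)\ge2r_2(a^2-\delta a).
\]
Also, $\norm u\le2\norm u_S\le2(a+\delta)$. Hence $u^\tr\dot F_\beta(\theta)\le\eps\norm u$ implies
\begin{equation}\label{eq:balance}
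\tau\Big(1-\frac{r_1}{R_1(\beta)}\Big)+w(a^2-\delta a)\le\eps(a+\delta).
\end{equation}
Suppose first that $w\in[1/3,1]$. Moving the second term to the right and maximizing over $a$ gives
\[
\tau\Big(1-\frac{r_1}{R_1(\beta)}\Big)\le\eps\delta+\frac{(\eps+w\delta)^2}{4w}
\le\frac{\delta^2+6\eps\delta+3\eps^2}4\le\frac{(\delta+3\eps)^2}4\le\frac{3\tau}4.
\]
Therefore $R_1(\beta)\le4r_1$. This proves the first statement, in which $w=r_2$.

In the second statement, $w(1+a^2)\in[2/3,1]$. If $a\le1$, then $w\in[1/3,1]$ and we are done. If $a>1$, then $\delta\le a/3$, and \eqref{eq:balance} gives
\[
\frac{4\eps a}3\ge w(a^2-\delta a)\ge\frac{2}{3(1+a^2)}\cdot\frac{2a^2}3\ge\frac29.
\]
So $a\ge1/(6\eps)$. By \eqref{eq:profile}, $F(\theta)\ge\Flb+q\log(1+a^2)$, and the result follows.
\end{proof}

\begin{remark}
The difficulty of these problems is not detected by the qualitative smoothness classes in \cite[\S 2.1]{vp}. Since $R_1$ is quadratic and $R_1\ge r_1>0$, its first two derivatives are bounded by a multiple of $R_1$. By \eqref{eq:grad}, $\Fc$ then satisfies the condition $\norm{\ddot F}\le L_0+L_1\norm{\dot F}$ of \cite{zhang}, with constants that depend on the data. In particular, it is subquadratically Lipschitz smooth.
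\end{remark}

\section{Evaluation Explosion for All First-Order Methods}\label{sec:lower}
By Lemma~\ref{lem:landscape}, it remains to find normalized data for which $\delta$ is small and $R_1$ is hard to minimize within a factor of four. We show in Section~\ref{sec:prelim} that Gaussian data have both features. We then derive the lower bounds in Table~\ref{tab:results} by choosing $p$.

\subsection{Preliminaries}\label{sec:prelim}
Let $p\in[\eps^2,3\eps]$ be the reciprocal of an integer, and set
\begin{equation}\label{eq:sizes}
n=\big\lceil\eps^3e^{\Delta/(2p)}\big\rceil,\qquad N=\frac np,\qquad \sigma^2=\frac{\eps^3}{4n},\qquad d=n-s,
\end{equation}
where $s$ is any integer with $1\le s\le n/2$. Since $p\le3\eps$, the number $n$ grows faster than every power of $1/\eps$. Fix any $\beta_*\in\R^d$ with $\norm{\beta_*}\le1/2$, and let
\begin{equation}\label{eq:data}
Y_1=X_1\beta_*+\sigma\xi_1\in\R^n,\qquad Y_2=X_2\beta_*+\xi_2\in\R^{N-n},
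\end{equation}
where all entries of $X_1,X_2,\xi_1,\xi_2$ are independent standard Gaussians. The models behind $F$ and $\Fc$ are both correctly specified for these data.

We use two standard facts. Let $Z$ be a $k\times d$ standard Gaussian matrix with $k\ge d$.
\begin{enumerate}
\item[(A)] For $t>0$, with probability at least $1-2e^{-t^2/2}$, every singular value of $Z$ is within $\sqrt d+t$ of $\sqrt k$ \cite[Theorem II.13]{ds}.
\item[(B)] For fixed $g\ne0$, the ratio $\norm g^2/g^\tr(Z^\tr Z)^{-1}g$ has the $\chi^2_{k-d+1}$ distribution \cite[Theorem 3.2.12]{muirhead}.
\end{enumerate}

\begin{lemma}\label{lem:data}
For small $\eps$, there is an event $\mathcal E$ of probability at least $1-2\eps$ on which
\begin{enumerate}
\item $r_1>0$, $\;1-3p\le r_2\le1$, and $I/4\preceq S\preceq4I$;
\item $\norm{b_1-\beta_*}_S\le\eps$ and $\norm{b_2-\beta_*}_S\le1.1\sqrt p$;
\item Property~\ref{p:data} holds, $F(0)\le1+\norm{\beta_*}^2+p$, and $\Flb\ge1-\Delta+p$.
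\end{enumerate}
In particular, on $\mathcal E$, the assumptions on the data in Lemma~\ref{lem:landscape} hold, and $F,\Fc\in\mathcal H(\Delta+\norm{\beta_*}^2)$.
\end{lemma}
\begin{proof}
Let $X$ be the full $N\times d$ design matrix. Since $d/N\le p\le3\eps$, fact (A) with $t=\sqrt d$ shows that, with probability $1-o(\eps)$,
\[
I/2\preceq X_2^\tr X_2/N\preceq X^\tr X/N\preceq2I.
\]
Next, $Nr_2\sim\chi^2_{N-n-d}$, so $\E r_2\in[1-2p,1-p]$. Also, $\norm{X_2(b_2-\beta_*)}^2\sim\chi^2_d$, and $F(0)$ is the average of the squares of $N$ independent centered Gaussians with variances at most $1+\norm{\beta_*}^2$. By Chebyshev's inequality, the bounds
\[
1-3p\le r_2\le1,\qquad \norm{X_2(b_2-\beta_*)}^2\le1.1n,\qquad F(0)\le1+\norm{\beta_*}^2+p
\]
fail with probability $O(1/(np))=o(\eps)$. Together, these bounds give Property~\ref{p:data}, the bounds on $S$, and $\norm{b_2-\beta_*}_S^2\le1.1p/(1-3p)\le1.21p$.

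We turn to the first group. Given $X_1$, the vector $b_1-\beta_*$ is centered Gaussian with covariance $\sigma^2(X_1^\tr X_1)^{-1}$. By fact (B), $\norm{b_1-\beta_*}^2/\sigma^2$ is therefore distributed as $U/V$, with independent $U\sim\chi^2_d$ and $V\sim\chi^2_{s+1}$. Since $\Prob(V\le t)\le\Prob(\chi_2^2\le t)\le t/2$,
\[
\Prob\big(\norm{b_1-\beta_*}^2>\sigma^2d/\eps\big)\le\frac{\eps\,\E U}{2d}=\frac\eps2.
\]
Outside this event, $\norm{b_1-\beta_*}_S^2\le4\sigma^2d/\eps\le\eps^2$.

Finally, $Nr_1/\sigma^2\sim\chi^2_s$, which is at least $\eps^2$ with probability at least $1-\eps$. In that case, using $n\le2\eps^3e^{\Delta/(2p)}$,
\[
\frac{r_1}p\ge\frac{\sigma^2\eps^2}n=\frac{\eps^5}{4n^2}\ge\frac{e^{-\Delta/p}}{16\eps}.
\]
Since $q\log(r_2/q)\ge\log(1-3p)\ge-4p$, we obtain $\Flb\ge1-\Delta+p\log\frac1{16\eps}-4p\ge1-\Delta+p$. The failure probabilities sum to at most $3\eps/2+o(\eps)\le2\eps$.
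\end{proof}

We now bound the progress that a method can make on $R_1$. Call $W$ a \emph{Wishart matrix of order $D$} if $W=M^\tr M$ for a $D\times D$ standard Gaussian matrix $M$. The proof below rests on the observation of \cite{bhsw} that a matrix-vector product leaves a smaller Wishart matrix unexplored.

\begin{lemma}\label{lem:wishart}
Let $W$ be a Wishart matrix of order $D$, let $\ell\in\R^D$ be fixed, and let $0\le K\le D-3$. Suppose a deterministic procedure observes the products of $W$ with $K$ adaptively chosen vectors, and then returns $v\in\R^D$. Then, with the convention $0/0=0$,
\[
\E\,\frac{(\ell^\tr v)^2}{v^\tr Wv}\le\frac{K+1}{D-K-2}\,\norm\ell^2.
\]
\end{lemma}
\begin{proof}
We use induction on $K$, for all $D$ and $\ell$ at once. If $K=0$, then $v$ is fixed, and we may assume $v\ne0$. Then $v^\tr Wv/\norm v^2\sim\chi^2_D$, and the claim follows from $\E[1/\chi^2_D]=1/(D-2)$.

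Let $K\ge1$. We may assume that the first vector chosen is nonzero. By scaling and rotation invariance, we may take it to be the first coordinate vector. Let $\mu$ be the first column of $M$, and let $M'$ consist of the other columns. Set $\rho=\norm\mu$, $h=(M')^\tr\mu/\rho$ and $W'=(M')^\tr(I-\mu\mu^\tr/\rho^2)M'$. Then
\[
W=\begin{bmatrix}\rho^2&\rho h^\tr\\ \rho h&hh^\tr+W'\end{bmatrix}.
\]
Given $\mu$, the quantities $h$ and $W'$ depend on the components of $M'$ along $\mu$ and orthogonal to $\mu$, respectively. Hence $\rho$, $h$ and $W'$ are independent, $\rho^2\sim\chi^2_D$, $h$ is standard Gaussian, and $W'$ is Wishart of order $D-1$.

Write $v=(v_1,v')$ and $\ell=(\ell_1,\ell')$, and let $g=\ell'-\ell_1h/\rho$. Then
\[
v^\tr Wv=(\rho v_1+h^\tr v')^2+(v')^\tr W'v',\qquad
\ell^\tr v=\frac{\ell_1}\rho(\rho v_1+h^\tr v')+g^\tr v'.
\]
By the Cauchy--Schwarz inequality,
\[
\frac{(\ell^\tr v)^2}{v^\tr Wv}\le\frac{\ell_1^2}{\rho^2}+\frac{(g^\tr v')^2}{(v')^\tr W'v'}.
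\]
Condition on $(\rho,h)$. This fixes $g$ and the first product, and each later product with $W$ can be computed from one product with $W'$. By the induction hypothesis, the conditional expectation of the last term is at most $\norm g^2K/(D-K-2)$. Moreover,
\[
\E\norm g^2=\norm{\ell'}^2+\ell_1^2\,\frac{D-1}{D-2}\le\frac{D-1}{D-2}\,\norm\ell^2.
\]
The claim now follows from the identity
\[
\frac1{D-2}+\frac{D-1}{D-2}\cdot\frac K{D-K-2}=\frac{K+1}{D-K-2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:residual}
Consider the data \eqref{eq:data}. Suppose a randomized procedure knows $\beta_*$, $\sigma$, $X_2$ and $Y_2$, evaluates $(R_1,\dot R_1)$ at $K$ adaptively chosen points, and returns $\hat\beta$. Then
\[
\Prob\big(R_1(\hat\beta)\le4r_1\big)\le\sqrt{8s(K+1)/d}.
\]
\end{proposition}
\begin{proof}
We may assume $K+1\le d/2$, as the bound otherwise exceeds one. Let $M$ consist of the first $d+1$ rows of the $n\times(d+1)$ matrix $[X_1\ \ \xi_1]$, and let $W=M^\tr M$. With $v(\beta)=(\beta_*-\beta,\sigma)\in\R^{d+1}$, we have $Y_1-X_1\beta=[X_1\ \ \xi_1]\,v(\beta)$.

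Condition on the remaining rows, on $(X_2,Y_2)$, and on the seed, all of which are independent of $W$. Each evaluation can then be computed from the single product $Wv(\beta)$. Apply Lemma~\ref{lem:wishart} with $D=d+1$ and with $\ell$ equal to the last coordinate vector. It shows that $Q=\sigma^2/\big(v(\hat\beta)^\tr Wv(\hat\beta)\big)$ satisfies
\[
\E Q\le\frac{K+1}{d-K-1}\le\frac{2(K+1)}d.
\]
Let $V=Nr_1/\sigma^2\sim\chi^2_s$. Since $NR_1(\hat\beta)\ge\sigma^2/Q$, the event $R_1(\hat\beta)\le4r_1$ implies $4VQ\ge1$. By the Markov and Cauchy--Schwarz inequalities, its probability is at most $\E\sqrt{4VQ}\le2\sqrt{s\,\E Q}$.
\end{proof}

An evaluation of $F$, $\Fc$ or $G$, together with its gradient, can be computed from the second group's data and one evaluation of $(R_1,\dot R_1)$. So Proposition~\ref{prop:residual} applies to every first-order method run on these objectives.

\subsection{Data Drawn from the Model}
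Let
\[
\Lambda=2\log(1/\eps)-\Delta-3.
\]
Since $2\log6<4$ and $p\log(1/\eps)\to0$, Lemma~\ref{lem:data} shows that, on $\mathcal E$ and for small $\eps$,
\begin{equation}\label{eq:threshold}
\Flb+2q\log\frac1{6\eps}\ge\Lambda.
\end{equation}

\begin{theorem}\label{thm:sampled}
Let $\eps$ be small, and draw the data from \eqref{eq:sizes} and \eqref{eq:data} with $1/p=\lfloor1/(2\eps)\rfloor$, so that $d=\Theta(\eps^3e^{\Delta/(4\eps)})$. With probability at least $1-2\eps$, both $F$ and $\Fc$ belong to $\mathcal H(\Delta+\norm{\beta_*}^2)$. For every first-order method with $K$ evaluations, even one that knows $\beta_*$ and $\sigma$, each of the following events has probability at most $2\eps+\sqrt{8s(K+1)/d}$.
\begin{enumerate}
\item Applied to $\Fc$, the method returns an $\eps$-stationary point.
\item Applied to $F$, the method returns an $\eps$-stationary point $\theta$ with $F(\theta)<\Lambda$.
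\end{enumerate}
\end{theorem}
\begin{proof}
We have $p\in[2\eps,3\eps]$, so Lemma~\ref{lem:data} applies and gives the first claim. Suppose that $\mathcal E$ occurs and that the returned point is $\eps$-stationary. Then $\delta\le1.1\sqrt p+\eps$. By \eqref{eq:grad}, for small $\eps$,
\[
(\delta+3\eps)^2\le(1.1\sqrt p+2p)^2\le\frac{3p}2\le3(p-\eps)\le3e^{\gamma_1}R_1(\beta).
\]
Thus \eqref{eq:pull} holds. In the first event, part 1 of Lemma~\ref{lem:landscape} gives $R_1(\beta)\le4r_1$. In the second event, $e^{\gamma_2}R_2(\beta)\in[q-\eps,q+\eps]\subset[2/3,1]$, so part 2 of that lemma and \eqref{eq:threshold} give the same conclusion. The result follows from Proposition~\ref{prop:residual} and $\Prob(\mathcal E)\ge1-2\eps$.
\end{proof}

Success with probability $1/2$ therefore requires $K+1=\Omega(d/s)$. This is exponential in $1/\eps$ whenever $s\le d^{1-\eta}$ for a fixed $\eta>0$. On $\mathcal E$ we have $F(0)\le2$, so a point with $F(\theta)\ge\Lambda$ is worse than the initial point by at least $2\log(1/\eps)-\Delta-5$.

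\begin{remark}
For $s=1$, the order $d$ cannot be improved. By \eqref{eq:grad}, the gradients at $\gamma_1\in\{0,1\}$, $\gamma_2=0$ and $d+1$ affinely independent values of $\beta$ determine the gradient everywhere. In particular, exponentially large dimension is necessary for an exponential lower bound in the two-group model.
\end{remark}

\begin{remark}\label{rem:hvp}
A Hessian-vector product can be computed from two products with $W$ in the proof of Proposition~\ref{prop:residual}. Hence all lower bounds in this section also hold for methods that use such products, with each one counted as two evaluations.
\end{remark}

\subsection{Worst-Case Data}
In Theorem~\ref{thm:sampled}, the sampling error in $b_2$ made us take $p$ well above $\eps$. Removing this error lets us take $p=\eps+O(\eps^2)$, which doubles the exponent.

\begin{theorem}\label{thm:worst}
For every $\Delta>0$ there is $c>0$ such that $T(\eps,\Delta)\ge c\,\eps^3e^{\Delta/(2\eps)}$ for all small $\eps$.
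\end{theorem}
\begin{proof}
Draw the data \eqref{eq:data} with $\beta_*=0$, $s=1$ and $1/p=\lfloor1/\eps\rfloor-6$. Then
\[
\eps+6\eps^2\le\frac\eps{1-6\eps}\le p\le3\eps,\qquad n\ge e^{-7\Delta/2}\eps^3e^{\Delta/(2\eps)}.
\]
Now replace $Y_2$ by its least squares residual $Y_2-X_2b_2$. This moves the minimizer of $R_2$ to the origin. It leaves $R_1$, $r_2$, $S$ and $\Flb$ unchanged, and it does not increase $F(0)$. Hence, on $\mathcal E$, the modified data satisfy $\Fc\in\mathcal H(\Delta)$ and $\delta=\norm{b_1}_S\le\eps$. At an $\eps$-stationary point of $\Fc$, we then have
\[
3e^{\gamma_1}R_1(\beta)\ge3(p-\eps)\ge18\eps^2\ge(\delta+3\eps)^2,
\]
and Lemma~\ref{lem:landscape} gives $R_1(\beta)\le4r_1$.

Consider a method with $K$ evaluations that succeeds with probability at least $1/2$ on every member of $\mathcal H(\Delta)$. On the modified data, it returns a point with $R_1(\beta)\le4r_1$ with probability at least $(1-2\eps)/2\ge2/5$. The modification depends only on $(X_2,Y_2)$, so Proposition~\ref{prop:residual} still applies. It gives $K+1\ge d/50$, and the result follows from $d=n-1$.
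\end{proof}

\subsection{Profile Likelihood}
In the two-group model, the variances can be eliminated in closed form, and one might hope that the profile objective $G$ in \eqref{eq:profile} is easier. However, the equations for $\gamma$ then hold exactly, so the argument applies with a much smaller $p$ and gives a larger lower bound.

\begin{proposition}\label{prop:profile}
Let $\eps$ be small, and draw the data from \eqref{eq:sizes} and \eqref{eq:data} with $1/p=\lfloor1/(50\eps^2)\rfloor$, so that $d=\Theta(\eps^3e^{\Delta/(100\eps^2)})$. With probability at least $1-2\eps$, Property~\ref{p:data} holds and $G(0)-\inf G\le\Delta+\norm{\beta_*}^2$. A first-order method with $K$ evaluations, applied to $G$, returns an $\eps$-stationary point $\beta$ with $G(\beta)<\Lambda$ with probability at most $2\eps+\sqrt{8s(K+1)/d}$.
\end{proposition}
\begin{proof}
The first claim follows from Lemma~\ref{lem:data}, since $G(0)\le F(0)$ and $G\ge\Flb$. Suppose that $\mathcal E$ occurs and that $\beta$ is as in the statement. Define $\gamma$ by $e^{\gamma_1}R_1(\beta)=p$ and $e^{\gamma_2}R_2(\beta)=q$. Then $F(\beta,\gamma)=G(\beta)$ and $\dot F_\beta(\beta,\gamma)=\dot G(\beta)$. Since $p\ge50\eps^2$,
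\[
(\delta+3\eps)^2\le\big(1.1+4/\sqrt{50}\big)^2p\le3p,
\]
so \eqref{eq:pull} holds. Part 2 of Lemma~\ref{lem:landscape} and \eqref{eq:threshold} give $R_1(\beta)\le4r_1$. Proposition~\ref{prop:residual} completes the proof.
\end{proof}

\section{Upper Bounds without Objective Evaluations}\label{sec:upper}
We now show that Theorems~\ref{thm:sampled} and~\ref{thm:worst} are sharp in three respects. The worst-case exponent $\Delta/(2\eps)$ is attained, full Hessians remove the explosion, and the threshold $\Lambda$ is correct up to an additive constant. None of the methods in this section evaluates the objective.

\subsection{Preliminaries}
For fixed $\gamma$, the objective \eqref{eq:objective} is a convex quadratic in $\beta$. We handle it with classical Chebyshev step sizes (see, e.g., \cite{nemirovsky}).

\begin{lemma}\label{lem:cheb}
Let $f$ be a nonnegative quadratic function with Hessian $0\preceq H\preceq LI$, and let $k\ge1$. Starting from $\beta$, take $k$ gradient steps with step sizes $1/\lambda_1,\ldots,1/\lambda_k$, where $\lambda_j=L\sin^2\frac{j\pi}{2k+1}$. The resulting point $\beta^+$ satisfies
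\[
f(\beta^+)\le f(\beta)\quad\text{and}\quad\norm{\dot f(\beta^+)}^2\le\frac{Lf(\beta)}{2k^2}.
\]
\end{lemma}
\begin{proof}
Let $\bar\beta$ minimize $f$, and let $u=\beta-\bar\beta$. Then $\beta^+-\bar\beta=P(H)u$, where $P(\lambda)=\prod_{j=1}^k(1-\lambda/\lambda_j)$. We have
\[
P(L\sin^2\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi},
\]
because both sides are polynomials of degree $k$ in $\sin^2\phi$ with the same $k$ roots and the same value at $\phi=0$. Thus $|P(\lambda)|\le1$ and $\lambda P(\lambda)^2\le L/(4k^2)$ on $[0,L]$. The first bound gives $f(\beta^+)\le f(\beta)$. The second gives $\norm{HP(H)u}^2\le L\,u^\tr Hu/(4k^2)$, and $u^\tr Hu=2(f(\beta)-f(\bar\beta))\le2f(\beta)$.
\end{proof}

\subsection{An Alternating Gradient Method}
Algorithm~\ref{alg:alt} alternates between the mean and variance parameters, as the classical fitting procedure does \cite{aitkin}. As in \cite{zh}, the analysis bounds the distance traveled in terms of the decrease in the objective. To obtain the exact exponent, we bound only the distance traveled by $\gamma$, and we take steps so short that the objective falls at a rate of almost $\eps$.

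\begin{algorithm}[ht]
\caption{Alternating Gradient Method}\label{alg:alt}
\begin{algorithmic}[1]
\Require $\eps\in(0,1/2]$
\State $(\beta,\gamma)\gets(0,0)$
\While{true}
\State $B\gets2+\norm\gamma$, \quad $L\gets4e^{\norm\gamma}$, \quad $k\gets\lceil\sqrt{LB/\eps^3}\,\rceil$, \quad $h\gets\eps^2/(2B)$
\State Update $\beta$ by the $k$ steps of Lemma~\ref{lem:cheb}, using the gradients $\dot F_\beta(\cdot,\gamma)$\label{line:beta}
\If{$\norm{\dot F(\beta,\gamma)}\le\eps$}
\State \Return $(\beta,\gamma)$
\EndIf
\State $\gamma\gets\gamma-h\,\dot F_\gamma(\beta,\gamma)/\norm{\dot F_\gamma(\beta,\gamma)}$\label{line:gamma}
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $F\in\mathcal H(\Delta)$ and $\eps\in(0,1/2]$. Algorithm~\ref{alg:alt} returns an $\eps$-stationary point $\theta$ with $F(\theta)\le F(0)$, after $O(\eps^{-4})$ iterations and $O(\eps^{-6}e^{\Delta/(2\eps)})$ gradient evaluations.
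\end{theorem}
\begin{proof}
Let $A(\beta,\gamma)=\frac1N\sum_ie^{z_i^\tr\gamma}(y_i-x_i^\tr\beta)^2$. By Property~\ref{p:data}, $0\le A(\beta,\gamma)\le F(\beta,\gamma)+\norm\gamma$. Suppose an iteration starts at a point with $F(\beta,\gamma)\le F(0)$, as the first one does. Then $A(\beta,\gamma)\le B$.

The function $A(\cdot,\gamma)$ differs from $F(\cdot,\gamma)$ by a constant, and its Hessian is $\frac2N\sum_ie^{z_i^\tr\gamma}x_ix_i^\tr\preceq LI$. By Lemma~\ref{lem:cheb}, line~\ref{line:beta} increases neither $A$ nor $F$, and it ends with $\norm{\dot F_\beta}^2\le LB/(2k^2)\le\eps^3/2$. If the method does not stop, then
\[
\norm{\dot F_\gamma(\beta,\gamma)}>\eps\sqrt{1-\eps/2}\ge\eps-\eps^2/2.
\]
On the segment traversed in line~\ref{line:gamma}, each weight $e^{z_i^\tr\gamma}$ grows by a factor of at most $e^h\le2$. So the second derivative of $F$ in the unit direction of that segment is at most $2B$. Hence line~\ref{line:gamma} decreases $F$ by at least
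\[
h(\eps-\eps^2/2)-Bh^2=h\eps(1-\eps).
\]
By induction, every iteration starts with $F\le F(0)$, and the returned point satisfies the same bound.

By Property~\ref{p:gap}, the lengths $h$ of all the steps taken sum to at most
\[
\frac\Delta{\eps(1-\eps)}\le\Gamma:=\frac\Delta\eps+2\Delta.
\]
Therefore $\norm\gamma\le\Gamma$ throughout, and every step has length at least $\eps^2/(4+2\Gamma)$. So the number of iterations is at most $1+\Gamma(4+2\Gamma)/\eps^2=O(\eps^{-4})$. Each iteration uses
\[
k+1\le2+2e^{\Gamma/2}\sqrt{(2+\Gamma)/\eps^3}=O(\eps^{-2}e^{\Delta/(2\eps)})
\]
gradient evaluations, which gives the stated total.
\end{proof}

Theorems~\ref{thm:worst} and~\ref{thm:upper} together prove \eqref{eq:main}.

\subsection{Newton Steps for the Mean}
\begin{proposition}\label{prop:newton}
For $\eps\in(0,1/2]$, there is a deterministic method that, for every $F\in\mathcal H(\Delta)$, returns an $\eps$-stationary point $\theta$ with $F(\theta)\le F(0)$ after $O(\eps^{-4})$ gradient and Hessian evaluations.
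\end{proposition}
\begin{proof}
Replace line~\ref{line:beta} by $\beta\gets\beta-\ddot F_{\beta\beta}^{\dagger}\dot F_\beta$, where $\dagger$ denotes the pseudoinverse. This step minimizes $F(\cdot,\gamma)$ exactly, so it does not increase $F$ and it gives $\dot F_\beta=0$. The iteration bound in Theorem~\ref{thm:upper} then holds with the same proof, and each iteration uses one Hessian and two gradients.
\end{proof}

With Remark~\ref{rem:hvp}, this gives an exponential separation between full Hessians and Hessian-vector products on $\mathcal H(\Delta)$. The separation concerns the number of evaluations, since each Newton step solves a $d\times d$ linear system.

\subsection{Giving Up Descent}
When both variances are unknown, a method can reach stationarity cheaply by fitting the data very badly and inflating the variances to match.

\begin{proposition}\label{prop:escape}
In the setting of Theorem~\ref{thm:sampled}, one gradient evaluation suffices to find, with probability at least $1-3\eps$, an $\eps$-stationary point $\theta$ of $F$ with $F(\theta)\le2\log(1/\eps)+5$.
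\end{proposition}
\begin{proof}
Fix any $\beta$ with $\norm\beta=5/\eps$. By \eqref{eq:grad}, the gradient at $(\beta,0,0)$ reveals $R_1(\beta)$ and $R_2(\beta)$. Return $\theta=(\beta,\gamma)$, where $e^{\gamma_1}R_1(\beta)=p$ and $e^{\gamma_2}R_2(\beta)=q$. Then $\dot F_\gamma(\theta)=0$.

The residuals at $\beta$ are independent centered Gaussians with variances $(25+o(1))/\eps^2$. By Chebyshev's inequality, with probability at least $1-\eps$, both $R_1(\beta)/p$ and $R_2(\beta)/q$ lie in $[16/\eps^2,36/\eps^2]$. On $\mathcal E$, Property~\ref{p:data} gives $\norm{\dot R_j}\le\sqrt{8R_j}$. When both events occur,
\[
\norm{\dot F_\beta(\theta)}\le\sqrt8\Big(\frac p{\sqrt{R_1(\beta)}}+\frac q{\sqrt{R_2(\beta)}}\Big)\le\frac{\sqrt8\,(\sqrt p+\sqrt q)}4\,\eps\le\eps.
\]
Moreover, $F(\theta)=G(\beta)\le1+\log(36/\eps^2)\le2\log(1/\eps)+5$.
\end{proof}

\section{Conclusion}
Varner and Patel exhibited divergence and exploding evaluation counts for particular methods on constructed functions. We have shown that heteroscedastic linear regression, with normalized data of unrestricted dimension, forces an exponential number of evaluations on all first-order methods, and that the worst-case exponent is exactly $\Delta/(2\eps)$. The explosion also occurs for Gaussian data drawn from the model, provided that the dimension is exponentially large and the very precise observations barely outnumber the coefficients. Consequently, no first-order method has a dimension-free complexity bound polynomial in $1/\eps$ on any class that contains $\mathcal H(\Delta)$, although Hessian evaluations do yield such a bound on $\mathcal H(\Delta)$ itself. We have not determined the polynomial factor in \eqref{eq:main}, or whether the exponent of order $\eps^{-2}$ for the profile likelihood is the largest possible.

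\end{document}
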